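\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bE}{\mathbf E}
\newcommand{\CQC}{\mathcal{CQC}}
\newcommand{\hN}{\widehat N}
\newcommand{\du}{\mathsf u}
\newcommand{\dv}{\mathsf v}

\title{Maximally Permissive Quantitatively Nonblocking Supervisory Control\\
Is Polynomial for Every Fixed Number of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantitatively nonblocking supervisor makes a discrete-event system complete
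each of $k$ tasks, from every point of every trajectory, within a given number
$N_i$ of steps. Zhang, Wang, Wang and Cai compute the maximally permissive such
supervisor in time $O((n|\Sigma|\prod_iN_i)^2)$, where $n$ is the number of
states of the product of plant and specification and $\Sigma$ is the event set.
We show that the dependence on the step bounds can be removed. The same
supervisor, represented by a table and $k$ counters, is computed in time
$O(|\Sigma|\min\{kn\prod_iN_i,\,(kn)^{2^k}\})$ after $O(k\log k)$ comparisons
involving the bounds. The reason is that the $j$th smallest bound can be
truncated to at most $(kn)^{2^{j-1}}$ when the table is built. We prove that
each exponent $2^{j-1}$ is exact. The exponent of the running time is optimal
up to a constant factor: for every fixed $k\ge6$, no word-RAM algorithm decides
solvability in time $O((n|\Sigma|)^\alpha)$ with $\alpha<2^{k-5}$. This lower
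bound is unconditional. When $k$ is part of the input and the bounds are written
in binary, solvability is EXPTIME-complete, even for $k\le\log_2n$.
\end{abstract}

\section{Introduction}

In supervisory control of discrete-event systems (DES) \cite{RW,WC}, a plant is
a finite automaton whose marker states stand for completed tasks. A supervisor
is nonblocking if completion always remains possible under its control. This
does not say how soon completion occurs. Zhang, Wang, Wang and Cai \cite{ZWWC}
therefore divide the marker states into $k$ tasks, attach a step bound $N_i$ to
task $i$, and pose the \emph{quantitatively nonblocking supervisory control
problem} (QNSCP). Their main result is that a maximally permissive solution
exists whenever the requirements can be met, and that a fixpoint iteration
computes it in time
\begin{equation}\label{eq:old}
O\Big(\big(n\,|\Sigma|\,N_1N_2\cdots N_k\big)^2\Big).
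\end{equation}
Here $n$ is the number of states of the product of plant and specification, and
$\Sigma$ is the event set. The later extension to timed DES \cite{ZWGZC} is
also based on unfolding counters and iterating to a fixpoint.

The bound (\ref{eq:old}) is exponential in the number of digits of the $N_i$.
It is large even for a tiny plant if, say, a vehicle must serve a customer every
thousand moves and recharge every million. Replacing the bounds by smaller ones
is no remedy, since it forbids legal behavior. Section~2 gives an example.

We prove that the maximally permissive supervisor can nevertheless be computed
in a time that has an upper bound independent of the $N_i$. The supervisor keeps
one counter per task, running with the true bound. It makes its decisions from a
table computed for smaller \emph{effective bounds} $\hN_i\le N_i$, the $j$th
smallest of which is at most $(kn)^{2^{j-1}}$. We show that these decisions are
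exactly the optimal ones. Apart from $O(k\log k)$ comparisons involving the
bounds, synthesis takes time
\begin{equation}\label{eq:new}
O\Big(|\Sigma|\,\min\big\{\,kn\,N_1N_2\cdots N_k,\ (kn)^{2^k}\big\}\Big)
\end{equation}
(Theorem~\ref{thm:main}). For every fixed $k$ this is polynomial in the length
of the input, with the bounds written in binary.

We then show how little room for improvement is left. For each fixed $k\ge2$,
all the exponents $2^{j-1}$ are attained simultaneously
(Theorem~\ref{thm:sharp}). The counters cannot be dispensed with, because an
explicit automaton for the solution can need $\Omega(n\prod_iN_i)$ states
(Proposition~\ref{prop:size}). For each fixed $k\ge6$, the exponent $2^k$ in
(\ref{eq:new}) cannot be lowered below $2^{k-5}$ by any word-RAM algorithm, even
one that only decides solvability. With binary bounds and logarithmically many
tasks, that decision is EXPTIME-complete (Theorem~\ref{thm:lower}).

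Three lines of earlier work are close to ours. First, bounded response has been
studied for games on graphs, notably through window objectives \cite{CDRR,BHR}.
Adding counters to obtain a safety game is standard there, and the first term of
the minimum in (\ref{eq:new}) is an application of this idea. The
multi-dimensional objectives of \cite{BHR} are of a more general kind than ours,
but share one window length. That paper gives algorithms that are
pseudo-polynomial in this length, a threshold beyond which the length no longer
affects the winner, and EXPTIME-completeness in unbounded dimension. A single
threshold does not suffice for QNSCP, since a tight bound on one task changes
what counts as a large bound on another. Consumption games with bounded updates
are polynomial in fixed dimension \cite{BCKN}, but there a resource is reloaded
to a level of the player's choice rather than to a prescribed one.

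Second, the closest precedent for our truncation is due to G\k{a}sieniec, Smith
and Wild \cite[Section~3]{GSW}. They treat pinwheel scheduling, in which any one
task may be performed at each step and there is no plant or adversary. They serve
the tasks with large bounds in round-robin order and obtain a doubly exponential
upper bound on the minimal feasible bounds. Our effective bounds follow the same
recursion, which also recalls Rackoff's separation of small and large
coordinates \cite{Rac}. We need a stronger conclusion than preservation of
feasibility: truncation must preserve the answer for every vector of remaining
deadlines, against uncontrollable events. For this we combine round robin with
the removal of cycles familiar from generalized reachability games \cite{FH}. For
pinwheel scheduling the doubly exponential bound is conjectured to be far from
the truth \cite{GSW}. We show that it is the truth for QNSCP, which does not
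affect that conjecture.

Third, recurring deadlines are known to cause PSPACE-hardness in routing
\cite{HO} and in pinwheel scheduling \cite{FKM}, with an unbounded number of
tasks. As in \cite{HO}, we store information in the timing of visits. We also
borrow repeated squaring from Lipton \cite{Lip}, the verification of a
computation by a game from \cite{CKS}, and the use of the time hierarchy theorem
for fixed-parameter games from \cite{AIK}. The new ingredient is a clock whose
period is squared by each single additional task. This is what makes our
exponents exact.

Section~2 recalls QNSCP and gives an example. Section~3 restates the problem in
terms of deadlines. Section~4 proves the truncation theorem, and Section~5 turns
it into a synthesis algorithm. Section~6 proves the lower bounds, and Section~7
concludes.

\section{Preliminaries and Motivating Example}

\subsection{Quantitatively Nonblocking Supervisory Control of DES}

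The plant is a deterministic generator $\bG=(Q,\Sigma,\delta,q_0,Q_m)$ with
partial transition function $\delta$, closed behavior $L(\bG)$ and marked
behavior $L_m(\bG)$. The events are controllable or uncontrollable:
$\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$. The specification is $E=L_m(\bE)$ for
a deterministic generator $\bE$ with state set $X$. We put
\[
K:=E\cap L_m(\bG),\qquad n:=|Q|\,|X|.
\]
A bar denotes prefix closure. A language $K'\subseteq L_m(\bG)$ is
\emph{controllable} if
$\overline{K'}\Sigma_{uc}\cap L(\bG)\subseteq\overline{K'}$.

There are $k\ge1$ \emph{tasks}, given by sets
$Q_{m,1},\dots,Q_{m,k}\subseteq Q_m$, and a vector $N=(N_1,\dots,N_k)$ of
positive integers. The bound (\ref{eq:old}) is stated for sets that partition
$Q_m$. Our upper bounds hold for arbitrary sets, and our lower bounds hold for
partitions into singletons. For $K'\subseteq L_m(\bG)$ and $s\in\overline{K'}$
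let
\begin{align*}
K'_i&:=\{t\in K'\mid\delta(q_0,t)\in Q_{m,i}\},\\
M_{K',i}(s)&:=\{t\in\Sigma^*\mid st\in K'_i,\text{ and }st'\notin K'_i
\text{ for every proper prefix $t'$ of $t$}\}.
\end{align*}

\begin{defn}[\cite{ZWWC}]
The language $K'$ is \emph{quantitatively completable} wrt.\ $N$ if, for every
$i$ and every $s\in\overline{K'}$, the set $M_{K',i}(s)$ is nonempty and all its
members have length at most $N_i$.
\end{defn}

A \emph{supervisory control} $V$ assigns to each $s\in L(\bG)$ a set
$V(s)\supseteq\Sigma_{uc}$ of enabled events. The language $L(V/\bG)$ consists of
the strings of $L(\bG)$ in which each event is enabled when it occurs, and
$L_m(V/\bG):=K\cap L(V/\bG)$. The control $V$ is \emph{quantitatively
nonblocking} if $\overline{L_m(V/\bG)}=L(V/\bG)$ and $L_m(V/\bG)$ is
quantitatively completable. QNSCP asks for such a $V$ whose marked behavior
contains that of every other one.

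Let $\CQC(K,N)$ be the family of sublanguages of $K$ that are controllable and
quantitatively completable wrt.\ $N$. It has a largest member $\sup\CQC(K,N)$.
QNSCP is solvable exactly when this language is nonempty, and it is then the
marked behavior of the solution \cite{ZWWC}. In that case we call $N$
\emph{feasible}. Vectors are compared componentwise, and $\wedge$ denotes the
componentwise minimum. Clearly a vector above a feasible vector is feasible.

Running times refer to a word RAM whose words have length logarithmic in the
memory used, unless another model is named.

\subsection{Motivating Example}

\begin{example}\label{ex:1}
A vehicle starts at a charger (state 0) and can also be at a junction (state 1),
at a customer (state 2) or in a store (state 3). Each move has its own event. The
controllable moves are
\[
0\to1,\qquad 1\to0,\qquad 1\to2,\qquad 3\to3,\qquad 3\to1,
\]
where $3\to3$ is one step of sorting packages. The customer decides whether the
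vehicle must bring a package to the store, so the moves $2\to1$ and $2\to3$ are
uncontrollable. Let $E=\Sigma^*$, so that $n=4$. The tasks are service,
$Q_{m,1}=\{2\}$ with $N_1=10^3$, and charging, $Q_{m,2}=\{0\}$ with $N_2=10^6$.

Unfolding both counters gives a state space of order $N_1N_2=10^9$. Synthesizing
for the bounds $(8,8)$ is cheap, but it interrupts the sorting after a few steps
although hundreds would be legal. We shall see that a table with 144 entries
determines the maximally permissive supervisor for the original bounds.
\hfill$\diamond$
\end{example}

\section{Deadline Formulation of the Control Problem}

Let $\bH=\bG\times\bE=(Y,\Sigma,\eta,y_0,Y_m)$, so that $|Y|=n$ and
$L_m(\bH)=K$. Put
\[
F_i:=\{(q,x)\in Y_m\mid q\in Q_{m,i}\},\qquad
U((q,x)):=\{\sigma\in\Sigma_{uc}\mid\delta(q,\sigma)\text{ is defined}\}.
\]
A string belongs to $K_i$ exactly when it leads $\bH$ to $F_i$.

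The \emph{deadline generator} $\bH_N$ records within how many steps each task is
due. Its state set $Z_N$ consists of the pairs $(y,d)$ with $y\in Y$ and
$d=(d_1,\dots,d_k)$, where $d_i=0$ if $y\in F_i$ and $d_i\in\{1,\dots,N_i\}$
otherwise. Hence
\begin{equation}\label{eq:size}
|Z_N|\le nN_1\cdots N_k .
\end{equation}
The initial state $z_0^N$ has first component $y_0$, and $d_i=N_i$ whenever
$y_0\notin F_i$. If $\eta(y,\sigma)=y'$, we set
$\zeta_N((y,d),\sigma)=(y',d')$, where
\begin{equation}\label{eq:update}
d_i'=\begin{cases}
0&\text{if }y'\in F_i,\\
N_i&\text{if }y'\notin F_i\text{ and }y\in F_i,\\
d_i-1&\text{if }y'\notin F_i\text{ and }y\notin F_i.
\end{cases}
\end{equation}
The update \emph{fails}, and the transition is undefined, if the third case
gives $0$ for some $i$. Thus $s\in L(\bH)$ belongs to $L(\bH_N)$ if and only if,
for every $i$, no $N_i+1$ consecutive prefixes of $s$ lie outside $K_i$.

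\begin{defn}
A set $S\subseteq Z_N$ is \emph{invariant} if every $z=(y,d)\in S$ satisfies:
\begin{itemize}
\item[(I1)] for every $\sigma\in U(y)$, the state $\zeta_N(z,\sigma)$ is defined
and lies in $S$;
\item[(I2)] if $d\neq(0,\dots,0)$, then $\zeta_N(z,\sigma)\in S$ for some
$\sigma\in\Sigma$.
\end{itemize}
\end{defn}

Unions of invariant sets are invariant, so there is a largest one, $W_N$. Let
$P_N$ be the set of strings of $L(\bH_N)$ whose run, including its initial state,
stays in $W_N$. The next result replaces the alternation between completability
and controllability by this one set.

\begin{prop}\label{prop:sup}
We have $\sup\CQC(K,N)=P_N\cap K$, and the prefix closure of this language is
$P_N$. In particular, $N$ is feasible if and only if $z_0^N\in W_N$.
\end{prop}

\begin{proof}
Write $K^*=P_N\cap K$, so that $K^*_i=P_N\cap K_i$. Let $s\in P_N$ and fix $i$.
As long as the current state is outside $F_i$ we have $d_i\ge1$, so by (I2) the
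string can be extended within $P_N$. Each such step either enters $F_i$ or lowers
$d_i$. Hence some extension of $s$ lies in $K^*_i$. This gives
$\overline{K^*}=P_N$ and $M_{K^*,i}(s)\ne\emptyset$.

Let $t\in M_{K^*,i}(s)$. The strings $st'$, for the proper prefixes $t'$ of $t$,
lie in $P_N$ but not in $K^*_i$. They are therefore $|t|$ consecutive prefixes of
$st\in L(\bH_N)$ outside $K_i$, and $|t|\le N_i$. Controllability of $K^*$
follows from (I1). Thus $K^*\in\CQC(K,N)$.

Conversely, let $K'\in\CQC(K,N)$. We first show
$\overline{K'}\subseteq L(\bH_N)$. Otherwise there are $i$ and
$st\in\overline{K'}$ with $|t|=N_i$ such that $st'\notin K_i$ for every prefix
$t'$ of $t$, including $t$ itself. Take $t''\in M_{K',i}(st)$. Since
$K'_i\subseteq K_i$, the string $t''$ is nonempty and $tt''\in M_{K',i}(s)$. This
contradicts the bound $N_i$.

Now let $S$ be the set of states of $\bH_N$ reached by strings of
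$\overline{K'}$. Controllability of $K'$ gives (I1). If $s\in\overline{K'}$
reaches a state with $d_i\neq0$, then $s\notin K'_i$, and the first event of any
member of $M_{K',i}(s)$ witnesses (I2). So $S\subseteq W_N$, and
$K'\subseteq P_N\cap K$.
\end{proof}

\section{Largest Invariant Set and Its Truncation}

In this section we show that $W_N$ is determined by the corresponding set for
smaller bounds. Number the tasks so that $N_1\le\dots\le N_k$, and put
\[
B_j:=(k-j+1)\,n\,N_1\cdots N_{j-1}\qquad(1\le j\le k).
\]

\begin{defn}\label{def:eff}
If $N_j\le B_j$ for all $j$, let $\hN:=N$. Otherwise let $j$ be the least index
with $N_j>B_j$, and let
\[
\hN:=(N_1,\dots,N_{j-1},B_j,\dots,B_j).
\]
The entries of $\hN$ are the \emph{effective bounds}.
\end{defn}

\begin{thm}\label{thm:trunc}
For every $(y,d)\in Z_N$,
\begin{equation}\label{eq:trunc}
(y,d)\in W_N\iff(y,d\wedge\hN)\in W_{\hN}.
\end{equation}
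Moreover $\hN\le N$, and
\begin{equation}\label{eq:growth}
\hN_i\le(kn)^{2^{i-1}}\quad(1\le i\le k),\qquad
kn\,\hN_1\cdots\hN_k\le(kn)^{2^k}.
\end{equation}
\end{thm}

The proof absorbs the small bounds into the state space of a game, and then
shortens the waiting times of all the other tasks at once.

\subsection{Shortening the Waiting Times in a Game}

An \emph{arena} is a finite directed multigraph in which each vertex belongs to
the supervisor or to the environment, together with target sets $F_i$ indexed by
a nonempty finite set $J$. The owner of the current vertex chooses the next edge.
A \emph{play} is a maximal path, and its first vertex is visited at time $0$.

Let $e$ and $N$ be vectors of nonnegative integers indexed by $J$. A play is
\emph{$(e,N)$-timely} if, for every $i\in J$, it visits $F_i$ at some time at
most $e_i$, and every visit to $F_i$ is followed by another one at most $N_i+1$
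steps later. A timely play is necessarily infinite. The supervisor \emph{wins}
$(v,e,N)$ if it has a strategy all of whose plays from $v$ are $(e,N)$-timely.
Winning is preserved when $e$ or $N$ is increased.

\begin{lem}\label{lem:short}
Consider an arena with at most $p$ vertices and $\ell=|J|$ targets, and let
$\mathbf B$ be the vector with all entries $\ell p$. If the supervisor wins
$(v,e,N)$, then it wins $(v,e\wedge\mathbf B,\mathbf B)$.
\end{lem}

\begin{proof}
Let $A$ be the set of vertices $w$ such that the supervisor wins $(w,e',N)$ for
some $e'$. A strategy winning $(w,e',N)$ never leaves $A$, because after any
finite history its continuation wins with the initial deadlines
$\max\{e'_i,N_i+1\}$. In particular, from every vertex of $A$ the supervisor can
ensure that a further step is taken and that it ends in $A$.

\emph{Plans.} Suppose that the supervisor wins $(w,e',N)$, and let
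$\emptyset\neq R\subseteq J$. A \emph{plan} for $(w,e',R)$ is a finite rooted
tree, with nodes labeled by vertices of $A$, that has the following properties.
The root is labeled $w$. An inner node labeled by a supervisor vertex has one
child, along one outgoing edge. An inner node labeled by an environment vertex
has one child for each outgoing edge. Every branch from the root to a leaf visits
each $F_i$, $i\in R$, at depth at most $e'_i$. A plan is obtained by cutting off
the tree of a winning strategy at depth $\max_ie'_i$.

Take a plan with the fewest nodes, and call it \emph{minimal}. For a node $\nu$,
let $R(\nu)$ be the set of $i\in R$ such that $F_i$ is not visited between the
root and $\nu$, inclusive. By minimality, $R(\nu)=\emptyset$ exactly at the
leaves. Suppose that a proper descendant $\nu'$ of $\nu$ had the same label and
$R(\nu')=R(\nu)$. Replace the subtree at $\nu$ by the subtree at $\nu'$. On the
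affected branches, the first visits to the targets in $R\setminus R(\nu)$ stay
where they are. Those to the targets in $R(\nu)$ lie below $\nu'$ and move to
smaller depths. The result is a smaller plan, which is impossible. Therefore
\begin{equation}\label{eq:plan}
\text{on a branch of a minimal plan, at most $p$ nodes have the same set
$R(\nu)$.}
\end{equation}

\emph{The strategy.} The supervisor first follows a minimal plan for $(v,e,J)$
down to a leaf. List the targets as $i_1,\dots,i_\ell$ in the order of their
first visits on the branch actually played, breaking ties arbitrarily. Let
$t_1\le\dots\le t_\ell$ be the times of these visits, and put $t_0=0$. The leaf
is reached at time $t_\ell$. By (\ref{eq:plan}) we have $t_a-t_{a-1}\le p$, so
\[
t_a\le\min\{e_{i_a},\ell p\}\qquad(1\le a\le\ell).
\]

From then on the supervisor serves the targets cyclically \emph{in this same
order}. For $a=\ell+1,\ell+2,\dots$ put $i_a=i_{a-\ell}$. At time $t_{a-1}$ the
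play is in $A$. The supervisor lets one step be taken within $A$, and then
follows a minimal plan for the single target $i_a$. By (\ref{eq:plan}), the inner
nodes on a branch of this plan carry distinct vertices outside the nonempty set
$F_{i_a}$, so there are at most $p-1$ of them. The play thus reaches
$F_{i_a}\cap A$ at a time $t_a$ with $1\le t_a-t_{a-1}\le p$.

Consequently $t_a<t_{a+\ell}\le t_a+\ell p$ for every $a\ge1$. Every play of this
strategy is $(e\wedge\mathbf B,\mathbf B)$-timely.
\end{proof}

\subsection{Proof of the Truncation Theorem}

Fix $j\in\{1,\dots,k\}$. Let $\bH'$ be the deadline generator for the tasks
$1,\dots,j-1$ alone, with $\bH'=\bH$ if $j=1$. We define an arena $\mathcal A_j$
on the states of $\bH'$. Let $v$ be such a state, with first component $y$.
\begin{itemize}
\item If $U(y)\ne\emptyset$, then $v$ belongs to the environment. If all events
of $U(y)$ are defined at $v$ in $\bH'$, the edges leaving $v$ are these
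transitions. Otherwise no edge leaves $v$.
\item If $U(y)=\emptyset$, then $v$ belongs to the supervisor. The edges leaving
$v$ are all transitions of $\bH'$ at $v$, together with an extra \emph{idle}
self-loop if $y\in F_1\cap\dots\cap F_k$.
\end{itemize}
The targets are $F_j,\dots,F_k$, read on the first component. The arena has at
most $nN_1\cdots N_{j-1}$ vertices and does not depend on $N_j,\dots,N_k$. We
write a state of $\bH_N$ as $(v,e)$, where $v=(y,d_1,\dots,d_{j-1})$ and
$e=(d_j,\dots,d_k)$. The next lemma does not use the ordering of the bounds.

\begin{lem}\label{lem:game}
A state $(v,e)\in Z_N$ lies in $W_N$ if and only if the supervisor wins
$(v,e,(N_j,\dots,N_k))$ in $\mathcal A_j$.
\end{lem}

\begin{proof}
A play from $v$ is timely exactly when it is infinite and the update
(\ref{eq:update}), started from $e$, never fails along it. The idle loop leaves
the whole state $(v,e)$ unchanged.

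From a state of $W_N$, the supervisor can keep the updated state in $W_N$
forever. At an environment vertex this follows from (I1). At a supervisor vertex
it uses the event given by (I2), or the idle loop if $d=(0,\dots,0)$. So it wins.

Conversely, let $S\subseteq Z_N$ be the set of states from which the supervisor
wins, and let $(v,e)\in S$. If $v$ belongs to the environment, then it has an
outgoing edge, so every event of $U(y)$ labels an edge. Each of these edges leads
to a state of $S$ without a failing update. This gives both (I1) and (I2). If $v$
belongs to the supervisor, then (I1) is void. The first move of a winning
strategy either witnesses (I2) or is idle, and in the latter case
$d=(0,\dots,0)$. So $S$ is invariant, and $S\subseteq W_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
If $\hN=N$, then (\ref{eq:trunc}) is trivial. Otherwise let $j$ be as in
Definition~\ref{def:eff}. For $i\ge j$ we have $\hN_i=B_j<N_j\le N_i$, so
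$\hN\le N$. The vectors $N$ and $\hN$ give the same arena $\mathcal A_j$. Put
$p=nN_1\cdots N_{j-1}$ and $\ell=k-j+1$, so that $\ell p=B_j$.

By Lemma~\ref{lem:game}, the left side of (\ref{eq:trunc}) says that the
supervisor wins $(v,e,(N_j,\dots,N_k))$, and the right side says that it wins
$(v,e\wedge\mathbf B,\mathbf B)$. The first statement implies the second by
Lemma~\ref{lem:short}. The second implies the first by monotonicity.

For (\ref{eq:growth}), let $\Pi_i=kn\,\hN_1\cdots\hN_i$, with $\Pi_0=kn$. In both
cases of Definition~\ref{def:eff} we have $\hN_i\le\Pi_{i-1}$ for all $i$. Hence
$\Pi_i\le\Pi_{i-1}^2$, and $\Pi_i\le(kn)^{2^i}$ by induction.
\end{proof}

Truncation maps $z_0^N$ to $z_0^{\hN}$. With Proposition~\ref{prop:sup} this
gives the following.

\begin{cor}\label{cor:min}
The vector $N$ is feasible if and only if $\hN$ is. In particular, the $j$th
smallest entry of any minimal feasible vector is at most $(kn)^{2^{j-1}}$.
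\end{cor}

\section{Maximally Permissive Supervisor and Its Computation}

The supervisor tracks the state of $\bH_N$, that is, a state of $\bH$ and $k$
counters updated by (\ref{eq:update}) with the true bounds $N$. The generator
$\bH_N$ itself is never built. If $s$ leads $\bH_N$ to $z$, define
\begin{equation}\label{eq:V}
V^*(s):=\Sigma_{uc}\cup\big\{\sigma\in\Sigma_c\ \big|\
\zeta_N(z,\sigma)=(y',d')\text{ is defined and }
(y',d'\wedge\hN)\in W_{\hN}\big\}.
\end{equation}
For $s\notin L(\bH_N)$ put $V^*(s):=\Sigma_{uc}$. It remains to tabulate
$W_{\hN}$, which is done by the usual backward search.

\begin{algo}[Computation of the table of $V^*$]\label{alg}\mbox{}\\
\textbf{Input:} $\bG$, $\bE$, the sets $Q_{m,i}$ and the bounds $N_i$.\\
\textbf{Output:} $\hN$ and $W_{\hN}$, or ``no solution''.

\smallskip\noindent\textbf{Step 1.} Sort the bounds and compute $\hN$ by
Definition~\ref{def:eff}.

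\smallskip\noindent\textbf{Step 2.} Build $\bH_{\hN}$ on the whole of $Z_{\hN}$,
including the unreachable states. For each state $z$, store its incoming
transitions and the number $c(z)$ of its outgoing transitions.

\smallskip\noindent\textbf{Step 3.} Delete, and push on a stack, every $z=(y,d)$
such that some event of $U(y)$ is undefined at $z$, or such that $c(z)=0$ and
$d\ne(0,\dots,0)$.

\smallskip\noindent\textbf{Step 4.} While the stack is nonempty, pop a state
$z'$. For each transition $(z,\sigma,z')$ with $z=(y,d)$ not yet deleted,
decrease $c(z)$ by one. If $\sigma\in\Sigma_{uc}$, or if now $c(z)=0$ and
$d\ne(0,\dots,0)$, then delete $z$ and push it.

\smallskip\noindent\textbf{Step 5.} If $z_0^{\hN}$ has been deleted, output ``no
solution''. Otherwise output $\hN$ and the set of remaining states.
\end{algo}

The following is our main result.

\begin{thm}\label{thm:main}
Consider a deterministic plant and specification with $n=|Q||X|$, arbitrary sets
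$Q_{m,1},\dots,Q_{m,k}\subseteq Q_m$, and arbitrary positive integers
$N_1,\dots,N_k$. Algorithm~\ref{alg} decides whether QNSCP is solvable. If it is,
the algorithm outputs $W_{\hN}$, and the supervisory control (\ref{eq:V}) is the
maximally permissive solution:
\[
L_m(V^*/\bG)=\sup\CQC(K,N).
\]
Apart from $O(k\log k)$ comparisons involving the bounds, the running time is
$O(kn|\Sigma|\,\hN_1\cdots\hN_k)$, which is at most
\[
O\Big(|\Sigma|\,\min\big\{kn\,N_1\cdots N_k,\ (kn)^{2^k}\big\}\Big).
\]
Online, deciding whether an event is enabled takes $O(k)$ arithmetic operations
and one lookup in the table.
\end{thm}

\begin{proof}
By induction on the order of deletion, a deleted state belongs to no invariant
set. When the stack is empty, $c(z)$ is, for each remaining $z$, the number of
transitions from $z$ to remaining states. Also, every event of $U(y)$ is defined
at a remaining state $(y,d)$ and leads to a remaining state. So the remaining
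states form an invariant set, which must be $W_{\hN}$. By
Proposition~\ref{prop:sup} and Corollary~\ref{cor:min}, Step~5 decides
feasibility of $N$ correctly.

Suppose that $N$ is feasible, and let $s\in P_N$. By Theorem~\ref{thm:trunc}, a
controllable event $\sigma$ lies in $V^*(s)$ exactly when $s\sigma\in P_N$. By
(I1), every uncontrollable $\sigma$ with $s\sigma\in L(\bG)$ satisfies
$s\sigma\in P_N$. Induction on the length of strings gives $L(V^*/\bG)=P_N$. By
Proposition~\ref{prop:sup}, the marked behavior is $P_N\cap K=\sup\CQC(K,N)$ and
its closure is $L(V^*/\bG)$. So $V^*$ is quantitatively nonblocking. The marked
behavior of any other quantitatively nonblocking control belongs to $\CQC(K,N)$,
so $V^*$ is maximally permissive.

Step~1 stops at the first $j$ with $N_j>B_j$, so the bounds that are truncated
take part only in comparisons. We index the states $(y,d)$ in an array by $y$ and
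the mixed-radix number with digits $\max\{d_i-1,0\}$. One transition and its
index are computed in $O(k)$ operations, which also gives the online cost. By
(\ref{eq:size}) there are at most $n|\Sigma|\prod_i\hN_i$ pairs of a state and an
event, and Step~4 examines each transition at most once. The final estimate
follows from $\hN\le N$ and (\ref{eq:growth}).
\end{proof}

\begin{remark}\label{rem:explicit}
If an explicit generator for $\sup\CQC(K,N)$ is wanted, run Steps~2--5 with $N$
in place of $\hN$, restrict $\bH_N$ to $W_N$, and mark the states with
$y\in Y_m$. This takes time $O(kn|\Sigma|\prod_iN_i)$.
\end{remark}

\begin{example}[Continuing Example~\ref{ex:1}]
Here $B_1=8<N_1$, so $\hN=(8,8)$ and $|Z_{\hN}|=8+64+8+64=144$. The set
$W_{\hN}$ is as follows.
\[
\begin{array}{c|l}
\text{state}&\text{condition on }d=(d_1,d_2)\\\hline
0&d_1\ge2\\
1&d\ge(1,4)\ \text{ or }\ d\ge(3,1)\\
2&d_2\ge3\\
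3&d\ge(2,5)\ \text{ or }\ d\ge(4,2)
\end{array}
\]
The two alternatives correspond to serving first and to charging first. By
Theorem~\ref{thm:trunc}, the same conditions describe $W_N$ for
$N=(10^3,10^6)$. For instance, $V^*$ permits one more sorting step exactly when
$d\ge(3,6)$ or $d\ge(5,3)$. \hfill$\diamond$
\end{example}

\section{Lower Bounds}

Throughout this section $k\ge2$. All the instances use the same simple form of
plant, and the work is done by the specification.

\subsection{Frames and the Size of Explicit Supervisors}

Let $\Omega$ be a finite nonempty set of events, and let
$\Sigma_c=\Omega\,\dot\cup\,\{0,1\}$ and $\Sigma_{uc}=\{\du,\dv\}$. A
\emph{frame} is a string
\[
\omega\,\sigma\,s_1\cdots s_k,\qquad
\omega\in\Omega,\quad\sigma\in\{\du,\dv\},\quad s_i\in\{0,1\},
\]
of length $\lambda:=k+2$. It \emph{serves} task $i$ if $s_i=1$.

The plant generates all prefixes of sequences of frames. It has $2k+3$ states: an
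initial state, a state entered by $\omega$, a state entered by $\sigma$, and
states $(i,s_i)$ entered by the $i$th bit of a frame. Put $Q_{m,i}=\{(i,1)\}$ and
$Q_m=\bigcup_iQ_{m,i}$. This plant is nonblocking.

A \emph{monitor} is a deterministic finite automaton that reads whole frames and
\emph{rejects} when its transition is undefined. The associated specification $E$
consists of the sequences of frames that are not rejected, each followed by an
arbitrary proper prefix of a frame. Its generator stores the monitor state and
that prefix, and all its states are marked. For a monitor with $\mu$ states,
\begin{equation}\label{eq:n}
(2k+3)\,2^k\mu\ \le\ n\ \le\ (2k+3)\,2^{k+1}|\Omega|\,\mu .
\end{equation}

Frames are numbered from $0$. Given positive integers $D=(D_1,\dots,D_k)$, call
an infinite sequence of frames \emph{$D$-good} if the monitor never rejects and,
for every $i$, task $i$ is served in one of the frames $0,\dots,D_i-1$ and each
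of its services is followed by another at most $D_i$ frames later.

\begin{lem}\label{lem:frames}
The vector $N=\lambda D$ is feasible if and only if the supervisor can choose the
controllable events one at a time, depending on the past, so that the resulting
sequence is $D$-good for all choices of the uncontrollable events.
\end{lem}

\begin{proof}
Apply Proposition~\ref{prop:sup} and Lemma~\ref{lem:game} with $j=1$. There are
no idle loops, because the $F_i$ are disjoint and $k\ge2$. A service of task $i$
in frame $t$ is a visit to $F_i$ at time $\lambda t+i+2$. This time is at most
$\lambda D_i$ if and only if $t\le D_i-1$. Also,
$\lambda(t'-t)\le\lambda D_i+1$ if and only if $t'-t\le D_i$. So the
$(N,N)$-timely plays from $y_0$ are exactly the $D$-good sequences.
\end{proof}

As a first application, we show that Theorem~\ref{thm:main} could not hold with
an explicit generator as output. For fixed $k$ and $|\Sigma|$, the time in
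Remark~\ref{rem:explicit} is optimal in the worst case.

\begin{prop}\label{prop:size}
Fix $k\ge2$. For all positive integers $b,D_1,\dots,D_k$ there is an instance
with six events, $n=\Theta(b)$ and $N=\lambda D$ such that every deterministic
generator with marked behavior $\sup\CQC(K,N)$ has at least
$b\prod_iD_i=\Omega(n\prod_iN_i)$ states. The implied constants depend only
on~$k$.
\end{prop}

\begin{proof}
Let the frames begin with one of two events $\omega_0,\omega_1$. Let the monitor
count frames modulo $b$ and reject $\omega_1$ in the frames whose number is
divisible by $b$. A finite sequence of frames lies in $P_N$ if and only if it is
not rejected and no task $i$ is missing from $D_i$ consecutive frames. The
condition is necessary because a string of $P_N$ extends to a timely play. It is
sufficient because the supervisor wins by reproducing the controllable events of
the sequence and afterwards choosing $\omega_0$ and serving every task in every
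frame.

For each residue $\rho$ modulo $b$ and each vector $a$ with $0\le a_i<D_i$, take
such a sequence whose number of frames is congruent to $\rho$ and in which task
$i$ is missing from exactly the last $a_i$ frames. Two of these sequences have
different sets of continuations in $P_N$. Indeed, different residues are
separated by a suitably placed $\omega_1$, and $a_i<a_i'$ are separated by
omitting task $i$ from $D_i-1-a_i$ further frames. Since $P_N$ is the closure of
$\sup\CQC(K,N)$, the sequences lead to distinct states of the generator.
\end{proof}

\subsection{A Squaring Clock and the Sharpness of Truncation}

Fix an integer $b\ge2$ and put $T_j:=b^{2^j}$. For $h\le k$, the \emph{clock with
$h$ levels} uses the tasks $1,\dots,h$ to divide a sequence of frames into rounds
of each level $0,\dots,h$. The \emph{$0$-rounds} are the consecutive blocks of
$b$ frames. For $1\le j\le h$, the first $j$-round begins with frame $0$, each
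later one begins just after its predecessor ends, and
\begin{center}
a $j$-round ends with frame $t$ if and only if\\
a $(j-1)$-round ends with frame $t$ and frame $t$ serves task $j$.
\end{center}
The clock imposes two rules for each $j\in\{1,\dots,h\}$.
\begin{itemize}
\item[(C1)] Task $j$ is served exactly once in each $(j-1)$-round.
\item[(C2)] Task $j$ is served in the first frame of each $j$-round.
\end{itemize}
Here and below, ``exactly once'' is enforced by rejecting a second service, and
by rejecting a round that ends without a service. A monitor with $4^hb$ states
checks the rules. It stores the frame number modulo $b$ and, for each $j$,
whether task $j$ has been served in the current $(j-1)$-round and whether the
next frame begins a $j$-round. The bound of task $j$, counted in frames, is
\begin{equation}\label{eq:D}
D_j:=T_{j-1}+1 .
\end{equation}

The \emph{phase} of a frame within a round is its position there, counted from
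$0$. Suppose that a task is served at phases $\varphi$ and $\varphi'$ of two
consecutive rounds, that the first of these rounds has at least $T$ frames, and
that the two services are at most $D'$ frames apart. Then
\begin{equation}\label{eq:phase}
\varphi'\le\varphi+D'-T .
\end{equation}
So under (\ref{eq:D}) the service of task $j$ can drift later by only one frame
per round, while it has to drift across a whole round before a $j$-round can end.

\begin{lem}\label{lem:clock}
{\rm(i)} Suppose that a finite or infinite sequence of frames obeys the rules of
the clock, and that consecutive services of each task $j\le h$ are at most $D_j$
frames apart. Then every completed $j$-round has at least $T_j$ frames. For
$j\ge1$ it consists of at least $T_{j-1}$ rounds of level $j-1$.

{\rm(ii)} There is an infinite \emph{standard schedule} of the tasks $1,\dots,h$
that obeys the rules and the bounds (\ref{eq:D}), and in which every $j$-round
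has exactly $T_j$ frames.
\end{lem}

\begin{proof}
Both parts go by induction on $j$, the case $j=0$ being immediate.

(i) Consider the phases of task $j$ in the successive $(j-1)$-rounds of a
completed $j$-round. The first phase is $0$ by (C2). By (\ref{eq:phase}), each
phase exceeds its predecessor by at most $1$. The last service occupies the final
frame of its $(j-1)$-round, so its phase is at least $T_{j-1}-1$. Hence there are
at least $T_{j-1}$ rounds of level $j-1$, and at least $T_{j-1}^2=T_j$ frames.

(ii) In the $(j-1)$-round number $a=0,1,\dots$, serve task $j$ at phase
$a\bmod T_{j-1}$. The first service is in frame $0$, and consecutive services are
$T_{j-1}+1$ frames or one frame apart. A $j$-round ends exactly when
$a\equiv-1\pmod{T_{j-1}}$, and the next one begins with a service of task $j$.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $k\ge2$ and $c_k=2(2k+3)8^k$. For every $b\ge2$ there is an instance with $k$
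singleton tasks, five events and $b\le n\le c_kb$ that has a minimal feasible
vector $N'$ with
\[
N'_j\ \ge\ b^{2^{j-1}}\ \ge\ (n/c_k)^{2^{j-1}}\qquad\text{for all }j=1,\dots,k.
\]
Thus for fixed $k$ the largest possible value of the $j$th smallest entry of a
minimal feasible vector, over instances with at most $n$ states, is
$\Theta(n^{2^{j-1}})$.
\end{thm}

\begin{proof}
Take $|\Omega|=1$ and the clock with $k$ levels. The bounds on $n$ follow from
(\ref{eq:n}). By Lemmas~\ref{lem:frames} and~\ref{lem:clock}(ii), the vector
$\lambda D$ given by (\ref{eq:D}) is feasible. Choose a minimal feasible
$N'\le\lambda D$.

Suppose that $N'_j\le\lambda(T_{j-1}-1)$ for some $j$. By monotonicity and
Lemma~\ref{lem:frames}, there is then a $D$-good sequence in which consecutive
services of task $j$ are at most $T_{j-1}-1$ frames apart. Task $j$ is served
infinitely often but only once per $(j-1)$-round, so infinitely many such rounds
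are completed. Each has at least $T_{j-1}$ frames by Lemma~\ref{lem:clock}(i). By
(\ref{eq:phase}), the phases of task $j$ form an infinite strictly decreasing
sequence of nonnegative integers, which is absurd. Hence
$N'_j>\lambda(T_{j-1}-1)\ge T_{j-1}$ for all $j$.

The $k-j+1$ entries $N'_j,\dots,N'_k$ are all at least $T_{j-1}$, and hence so is
the $j$th smallest entry. The matching upper bound is Corollary~\ref{cor:min}.
\end{proof}

\subsection{Lower Bound on the Running Time}

Theorem~\ref{thm:sharp} limits methods that truncate the bounds. The next result
limits every method.

\begin{thm}\label{thm:lower}
Consider instances in which the tasks partition $Q_m$ into singletons and the
bounds are written in binary.

{\rm(i)} Fix $k\ge6$. Solvability of QNSCP with $k$ tasks cannot be decided in
time $O((n|\Sigma|)^\alpha)$ by a deterministic multitape Turing machine if
$\alpha<2^{k-4}$, nor by a deterministic word RAM with $O(\log(n|\Sigma|))$-bit
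words if $\alpha<2^{k-5}$. This holds even for instances with all
$N_i\le n^{2^{k-3}}$.

{\rm(ii)} If $k$ is part of the input, solvability is EXPTIME-complete, even for
instances with $k\le\log_2n$.
\end{thm}

The proof rests on a simulation. Let $\mathcal M$ be a deterministic Turing
machine with one two-way infinite tape, started on the blank tape with its head
at cell $0$. We assume that it runs forever, and that it accepts by erasing its
tape, returning to cell $0$ and staying there in a state used for no other
purpose. Let $\Delta$ be the set of cell descriptions. A description is a tape
symbol, together with the machine state if the head is on the cell.

\begin{prop}\label{prop:sim}
Let $k\ge3$, let $b\ge3$ be odd, and put $T=b^{2^{k-3}}$. In time
$b\,(2^k|\Delta|\log b)^{O(1)}$ a multitape Turing machine can construct an
instance with $k$ singleton tasks that is solvable if and only if $\mathcal M$
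accepts within $T-1$ steps. The instance satisfies
$n|\Sigma|\le b\,(2^k|\Delta|)^{O(1)}$, $n\ge2^k$ and $N_i\le n^{2^{k-3}}$.
\end{prop}

\begin{proof}
\emph{The computation as an array.} For integers $u,v\ge0$, let
$g(u,v)\in\Delta^2$ describe the cells $u-v$ and $u-v+1$ after $u+v$ steps. Let
$\square$ describe two blank cells without the head. For $u,v\ge1$ the same
definition gives $g(u,-1)=g(-1,v)=\square$, because the head cannot yet have
reached those cells. The pairs $g(u-1,v)$ and $g(u,v-1)$ describe the four cells
$u-v-1,\dots,u-v+2$ after $u+v-1$ steps. Hence the transition table of
$\mathcal M$ yields a function $f:\Delta^2\times\Delta^2\to\Delta^2$ with
\begin{equation}\label{eq:grid}
g(u,v)=f\big(g(u-1,v),\,g(u,v-1)\big)\qquad(u,v\ge0,\ u+v\ge1).
\end{equation}
Write $T=2r+1$. The machine accepts within $2r$ steps if and only if
$g(r,r)=g_{\rm acc}$, where $g_{\rm acc}$ describes the cells $0,1$ of the
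accepting configuration.

The supervisor will defend the claim $g(r,r)=g_{\rm acc}$ along a path from
$(r,r)$ to $(0,0)$. The monitor is too small to store the position on this path.
The two coordinates are kept in the phases of two tasks.

\emph{The instance.} The tasks $1,\dots,k-2$ form a clock with $k-2$ levels and
bounds (\ref{eq:D}). In this proof, \emph{round} means $(k-3)$-round, and the
first $(k-2)$-round is called the \emph{test}. Rounds are numbered from $0$. The
tasks $k-1$ and $k$ are called $\du$ and $\dv$, and $D_{k-1}=D_k=T$. Let
$N=\lambda D$ and
\[
\Omega=\Delta^2\times\Delta^2\times\{\mathsf{free},\du,\dv\}.
\]
The monitor holds a \emph{claim} in $\Delta^2$ and a \emph{mode} in
$\{\mathsf{free},\du,\dv\}$. In round $0$ these are $g_{\rm acc}$ and
$\mathsf{free}$. During the test the monitor enforces (C1), (C2) and the
following rules. After the test it rejects nothing.
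\begin{itemize}
\item[(S1)] Each of the tasks $\du,\dv$ is served exactly once in each round.
\item[(S2)] Let the first frame of a round $a\ge1$ begin with
$\omega=(g_{\du},g_{\dv},\theta)$ and $\sigma\in\{\du,\dv\}$. Then
$f(g_{\du},g_{\dv})$ must equal the claim of round $a-1$. If the mode of round
$a-1$ is not $\mathsf{free}$, then $\theta$ must equal it. If $\theta=\du$ then
$g_{\dv}=\square$ is required, and if $\theta=\dv$ then $g_{\du}=\square$. The
\emph{direction} of round $a$ is $\sigma$ if $\theta=\mathsf{free}$, and $\theta$
otherwise. Round $a$ has mode $\theta$, and its claim is $g_{\du}$ or $g_{\dv}$
according to its direction.
\item[(S3)] In a round $a\ge1$, the task named by the direction is served at a
phase congruent modulo $3$ to its phase in round $a-1$ minus $2$.
\item[(S4)] The claim of the last round of the test is $g(0,0)$.
\end{itemize}
Besides the clock and the claim, the monitor needs only a constant number of
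bits, since phases are recorded modulo $3$. So it has $O(4^kb|\Delta|^2)$ states,
and at least $b$. The bounds on $n|\Sigma|$ and $n$ follow from (\ref{eq:n}), as
does $N_i\le\lambda(T+1)\le(2k+3)T\le n^{2^{k-3}}$. Each transition and each
bound can be written down in time $(2^k|\Delta|\log b)^{O(1)}$.

For a round $a$ of the test, let $r-u_a$ and $r-v_a$ be the numbers of rounds
among $1,\dots,a$ with direction $\du$ and $\dv$, respectively. Thus
$(u_0,v_0)=(r,r)$ and $u_a+v_a=2r-a$.

\emph{Acceptance implies solvability.} Suppose $g(r,r)=g_{\rm acc}$. The
supervisor runs the clock on the standard schedule, so the test consists of the
rounds $0,\dots,2r$, each with $T$ frames. At the start of round $a+1\le2r$ it
announces
\[
g_{\du}=g(u_a-1,v_a),\qquad g_{\dv}=g(u_a,v_a-1),
\]
with $\theta=\du$ if $v_a=0$, with $\theta=\dv$ if $u_a=0$, and with
$\theta=\mathsf{free}$ otherwise. By induction and (\ref{eq:grid}), both
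coordinates stay nonnegative, the claim of round $a$ is $g(u_a,v_a)$, and (S2)
holds. Since $(u_{2r},v_{2r})=(0,0)$, so does (S4).

In round $a$ the supervisor serves $\du$ at phase $2u_a$ and $\dv$ at phase
$2v_a$. These phases lie in $\{0,\dots,T-1\}$, and they are known before the
first service bit of the round is chosen. Rules (S1) and (S3) hold. The first
services are in frame $T-1$, and consecutive services are $T$ or $T-2$ frames
apart.

After the test the supervisor serves every task in every frame. This respects the
bounds of the clock tasks. It also respects those of $\du$ and $\dv$, whose last
services in the test are $T$ frames before the first frame after it. By
Lemma~\ref{lem:frames} the instance is solvable.

\emph{Solvability implies acceptance.} Fix a strategy as in
Lemma~\ref{lem:frames}, and consider any of its plays. Every round of the test
is completed, since otherwise (S1) would allow only finitely many services of
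$\du$. By Lemma~\ref{lem:clock}(i), each of these rounds has at least $T$ frames.

Let $\varphi_a$ be the phase of $\du$ in round $a$ of the test. The bound on the
first service gives $\varphi_0\le T-1=2r$. By (\ref{eq:phase}) we have
$\varphi_a\le\varphi_{a-1}$. If round $a$ has direction $\du$, then (S3) improves
this to $\varphi_a\le\varphi_{a-1}-2$. Hence $0\le\varphi_a\le2u_a$, so
$u_a\ge0$. Likewise $v_a\ge0$, and therefore $a\le2r$. In particular the test
ends. By Lemma~\ref{lem:clock}(i) it has at least $T=2r+1$ rounds. We conclude
that
\begin{equation}\label{eq:end}
\text{in every play, the last round of the test is round $2r$, and }
(u_{2r},v_{2r})=(0,0).
\end{equation}

We show by downward induction on $a$ that, in every play, the claim of round $a$
is $g(u_a,v_a)$. For $a=2r$ this follows from (\ref{eq:end}) and (S4). Let
$a<2r$, and let $(g_{\du},g_{\dv},\theta)$ be announced at the start of round
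$a+1$.
\begin{itemize}
\item If $\theta=\mathsf{free}$, both uncontrollable events extend the history to
plays of the strategy. The induction hypothesis, applied to these two plays,
gives $g_{\du}=g(u_a-1,v_a)$ and $g_{\dv}=g(u_a,v_a-1)$.
\item If $\theta=\du$, all remaining directions are $\du$, so $v_a=0$ by
(\ref{eq:end}). Then $u_a\ge1$ and $g_{\dv}=\square=g(u_a,v_a-1)$. The induction
hypothesis gives $g_{\du}=g(u_a-1,v_a)$.
\item The case $\theta=\dv$ is symmetric.
\end{itemize}
In each case, (S2) and (\ref{eq:grid}) show that the claim of round $a$ is
$g(u_a,v_a)$. For $a=0$ this says $g_{\rm acc}=g(r,r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The time hierarchy theorem \cite{HS} states that, if $t_2$ is
time-constructible and $t_1\log t_1=o(t_2)$, then some language is decidable by a
multitape Turing machine in time $O(t_2)$ but not in time $O(t_1)$. So there is a
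language $\Lambda$ that is decidable on inputs of length $m$ in time $O(2^m)$ but
not in time $O(2^m/m^2)$. A one-tape machine decides $\Lambda$ in time $O(4^m)$.

For a word $w$ of length $m$, let $\mathcal M_w$ write $w$, run this machine, and
clean up its tape if the answer is positive. Then $|\Delta|=O(m)$. For some
constant $c$, the machine $\mathcal M_w$ accepts within $2^{2m+c}$ steps if
$w\in\Lambda$, and it never accepts otherwise. Apply Proposition~\ref{prop:sim}
with
\[
b=2^{\lceil(2m+c)/2^{k-3}\rceil}+1=O\big(2^{m/2^{k-4}}\big).
\]
Then $T-1\ge2^{2m+c}$, so the instance is solvable if and only if $w\in\Lambda$.
Both its construction time and $n|\Sigma|$ are at most $2^{m/2^{k-4}}m^{O(1)}$. A
Turing machine deciding solvability with exponent $\alpha<2^{k-4}$ would
therefore decide $\Lambda$ in time $2^{(1-\varepsilon)m}m^{O(1)}$ for some
$\varepsilon>0$. This contradicts the choice of $\Lambda$.

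For the word RAM we may assume $\alpha\ge1$, since $k\ge6$. A multitape machine
simulates a RAM by keeping a list of the used addresses with their contents and
scanning it at each step \cite{CR}. A RAM with exponent $\alpha$ thus gives a
Turing machine with running time $(n|\Sigma|)^{2\alpha}$ times a polylogarithmic
factor. By the previous paragraph this is impossible if $2\alpha<2^{k-4}$.

(ii) Membership in EXPTIME follows from Theorem~\ref{thm:main}, because
$\prod_iN_i$ is at most exponential in the input length. For hardness, let
$\Lambda$ be any language in EXPTIME, and define $\mathcal M_w$ as above. There
is a polynomial $\pi$ with $\pi(m)\ge1$ such that $\mathcal M_w$ accepts within
$2^{\pi(m)}$ steps if $w\in\Lambda$, and never otherwise. Take $b=3$ and
$k=3+\lceil\log_2\pi(m)\rceil$. Then $T-1\ge3^{\pi(m)}-1\ge2^{\pi(m)}$, and $2^k$
is polynomial in $m$. So Proposition~\ref{prop:sim} is a polynomial-time
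reduction, and its instances satisfy $k\le\log_2n$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that the maximally permissive quantitatively nonblocking supervisor
is determined by a table whose size can be bounded without reference to the step
bounds. The true bounds are needed only in $k$ online counters. For a fixed
number of tasks this makes synthesis polynomial. The $j$th smallest bound can
matter for solvability up to order $n^{2^{j-1}}$, and the best exponent of the
running time is $\Theta(2^k)$.

Two questions remain. For $k\ge6$ we have located that exponent on a word RAM
only between $2^{k-5}$ and $2^k$, and its exact value is open. It would also be
useful to extend Theorem~\ref{thm:trunc} to the timed problem of \cite{ZWGZC},
where only ticks are counted and forcible events may preempt them.

\small
\begin{thebibliography}{99}

\bibitem{AIK} A.~Adachi, S.~Iwata and T.~Kasai. Some combinatorial game problems
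require $\Omega(n^k)$ time. \emph{J. ACM}, 31(2):361--376, 1984.

\bibitem{BCKN} T.~Br\'azdil, K.~Chatterjee, A.~Ku\v{c}era and P.~Novotn\'y.
Efficient controller synthesis for consumption games with multiple resource
types. In \emph{Proc. CAV}, 2012. arXiv:1202.0796.

\bibitem{BHR} V.~Bruy\`ere, Q.~Hautem and M.~Randour. Window parity games: an
alternative approach toward parity games with time bounds. arXiv:1609.05952,
2016.

\bibitem{CKS} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer. Alternation.
\emph{J. ACM}, 28(1):114--133, 1981.

\bibitem{CDRR} K.~Chatterjee, L.~Doyen, M.~Randour and J.-F. Raskin. Looking at
mean-payoff and total-payoff through windows. \emph{Inform. and Comput.},
242:25--52, 2015.

\bibitem{CR} S.~A. Cook and R.~A. Reckhow. Time bounded random access machines.
\emph{J. Comput. System Sci.}, 7(4):354--375, 1973.

\bibitem{FH} N.~Fijalkow and F.~Horn. The surprizing complexity of generalized
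reachability games. arXiv:1010.2420, 2010.

\bibitem{FKM} D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis,
C.~Papadimitriou, C.~Pergaminelis and T.~Tolias. Pinwheel scheduling is
PSPACE-complete. arXiv:2611.34869, 2026.

\bibitem{GSW} L.~G\k{a}sieniec, B.~Smith and S.~Wild. Towards the 5/6-density
conjecture of pinwheel scheduling. arXiv:2111.01784, 2021.

\bibitem{HS} F.~C. Hennie and R.~E. Stearns. Two-tape simulation of multitape
Turing machines. \emph{J. ACM}, 13(4):533--546, 1966.

\bibitem{HO} H.-M. Ho and J.~Ouaknine. The cyclic-routing UAV problem is
PSPACE-complete. In \emph{Proc. FoSSaCS}, 2015. arXiv:1411.2874.

\bibitem{Lip} R.~J. Lipton. The reachability problem requires exponential space.
Technical report, Department of Computer Science, Yale University, 1976.

\bibitem{Rac} C.~Rackoff. The covering and boundedness problems for vector
addition systems. \emph{Theoret. Comput. Sci.}, 6(2):223--231, 1978.

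\bibitem{RW} P.~J. Ramadge and W.~M. Wonham. Supervisory control of a class of
discrete event processes. \emph{SIAM J. Control Optim.}, 25(1):206--230, 1987.

\bibitem{WC} W.~M. Wonham and K.~Cai. \emph{Supervisory Control of
Discrete-Event Systems}. Springer, 2019.

\bibitem{ZWWC} R.~Zhang, J.~Wang, Z.~Wang and K.~Cai. Quantitatively nonblocking
supervisory control of discrete-event systems. arXiv:2108.00721, 2021.

\bibitem{ZWGZC} R.~Zhang, J.~Wu, J.~Gou, Y.~Zhu and K.~Cai. Bounded-time
nonblocking supervisory control of timed discrete-event systems.
arXiv:2403.08781, 2024.

\end{thebibliography}

\end{document}
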